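\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\title{Single-Equation Error Correction without Pre-Testing:\\
A $\sqrt{T}$ Barrier for Every Method and the Failure of the Bounds Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how strong error correction must be in order to be detected when the orders of integration and the cointegrating rank are unknown. Over Gaussian vector autoregressions with $N$ variables, $T$ observations and no explosive roots, a single equation with population fit $R^2$ can be distinguished from noise if and only if $-T\log(1-R^2)$ is at least of order $N^2$. With exogenous regressors the corresponding order is $\sqrt N$. In particular, once $N/\sqrt T\to\infty$, no procedure can tell a random walk from a series whose changes are almost entirely explained by error correction. The boundary is attained by a closed-form test that controls size in finite samples and requires only order $N$ in well-conditioned $I(1)$ systems. The same mechanism shows that the bounds test of Pesaran, Shin and Smith does not control size. With ten stationary AR(1) regressors that satisfy its assumptions, the tabulated upper 5\% bound can be exceeded with limiting probability above $2/3$, and the size tends to one as regressors are added.

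\medskip
\noindent\textit{JEL-Codes}: C12, C32, C55
\end{abstract}

\section{Introduction}

In this paper we ask what can be learned about error correction in a single equation by a researcher who does not know how persistent the data are. Conditional error correction models \citep{Boswijk1994} are attractive largely because they seem to make such knowledge unnecessary. The widely used bounds test of \citet{PSS2001} supplies two critical values that are meant to cover every mix of stationary, integrated and cointegrated regressors. For large datasets, \citet{SW2021} propose the penalized estimator SPECS, which is applied without tests for unit roots or rank. They argue that the error correction form protects against spurious regression, and they leave open how far the dimension can be increased.

Both guarantees rest on conditions under which each direction in the data is clearly $I(0)$ or clearly $I(1)$. The theory of the bounds test holds the parameters fixed as the sample grows. The theory of SPECS imposes dimension-free bounds on the Granger representation and on suitably rotated Gram matrices. Checking conditions of this kind is itself a pre-testing problem. We therefore drop them and assume only that the system is not explosive.

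The price turns out to be large, and no method avoids it. We construct a cointegrated system in which the variable of interest is a random walk, and a mixture of stable systems in which error correction explains a fraction $1-\exp(-cN^2/T)$ of the variance of its changes, such that the two generate almost the same data. The idea is as follows. Error correction can suppress about $N$ low frequencies of $\Delta y_t$, each by a factor that is exponentially small in $N$. This hardly changes the variance of $\Delta y_t$, but by Kolmogorov's formula it lowers the log innovation variance by order $N^2/T$. Smooth regressors with unknown coefficients then restore the missing frequencies, and the result looks like white noise.

Several strands of literature are related. For independent regressors, \citet{ITV2010} show that the dense detection boundary for $TR^2$ is of order $\sqrt N$. \citet{Faust1996} shows that unit root inference is impossible under unrestricted short-run dynamics, whereas our systems have a single lag. \citet{ME2003} show how an unknown initial condition affects the power of unit root tests, and the one-dimensional case of our construction is of that type. Terms that are quadratic in the order of integration appear in the prediction error of least squares \citep{Wei1987}. Least squares is also known to be inconsistent under common explosive roots \citep{PM2013} and biased under feedback to many regressors \citep{MS2023}. These last three results concern one estimator rather than all procedures.

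For the bounds test, \citet{KS2020} refine the critical values of the two polar cases and \citet{MSG2018} propose a bootstrap. \citet{Elliott1998} shows that near unit roots distort inference on cointegrating vectors. \citet{HD2023} obtain uniform limit theory in fixed dimensions, provided that the persistent roots can be diagonalized in a well-conditioned basis.

In high dimensions, \citet{MeiShi2024} and \citet{CLMS2026} analyze penalized regression under regularity conditions on the stochastic trends. Finite-sample bounds for least squares in non-explosive systems \citep{Simchowitz2018,Ziemann2022} depend on condition numbers that are unbounded over our class. For arbitrary adapted regressors, \citet{CQRZ2026} show that no nontrivial scale-invariant bound exists beyond dimension one.

We add three results to this literature. First, we prove the impossibility theorem described above, which applies to every test, selector and nowcast. Second, we show that its order $N^2$ is exact, by proving that an explicit test attains it. Third, we show that the upper bound of the bounds test is not a bound.

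Section \ref{sec:model} introduces the model and Section \ref{sec:test} the test. Section \ref{sec:theory} states the results and Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} contains the main proofs and Appendix \ref{app:gram} the required bounds on the Gram matrix.

Regarding notation, $\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ the Frobenius norm, $\succeq$ the positive semi-definite order and $\mathrm{TV}$ the total variation distance. The positive constants $c,C$ are absolute, $c_\alpha,C_\alpha$ depend only on $\alpha$, and all four may change between occurrences. The constants $N_0$ and $C_0$ are absolute and sufficiently large.

\section{The Error Correction Model without Pre-Testing}\label{sec:model}

\subsection{Data Generating Process}

Let $z_t=(y_t,x_t')'$ be $N$-dimensional and generated by
\begin{equation}\label{eq:vecm}
\Delta z_t=\Pi z_{t-1}+\sum_{j=1}^p\Gamma_j\Delta z_{t-j}+\Theta D_t+\Sigma^{1/2}e_t,\qquad t=1,\dots,T,
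\end{equation}
where $D_t=1$ or $D_t=(1,t)'$ has dimension $n_D$. For convenience, $T=2n$ is even. Define $A(z)=(1-z)I_N-\Pi z-\sum_{j=1}^p\Gamma_j(1-z)z^j$.

\begin{assumption}\label{ass:gauss}
The $e_t$ are i.i.d.\ $\mathcal N(0,I_N)$ and independent of the initial values $z_{-p},\dots,z_0$, and $\Sigma$ is positive definite.
\end{assumption}

\begin{assumption}\label{ass:roots}
$\det A(z)\neq0$ for $|z|<1$.
\end{assumption}

The initial values are arbitrary, and we condition on them unless stated otherwise. We refer to any process satisfying these two assumptions as a \emph{system}. The next assumption is used only for comparison. It describes a researcher who knows that the data lie well inside the $I(1)$ model, in the spirit of \citet{SW2021}.

\begin{assumption}\label{ass:regular}
Up to a linear function of $D_t$, the process $z_t$ solves \eqref{eq:vecm} with $\Theta=0$ and zero initial values. The function $(1-z)A(z)^{-1}$ has no poles in $|z|\le1$. For some orthogonal matrix $(\beta_\perp,\beta)$ and some $\phi_0>0$, the spectral density matrix of $(\beta_\perp'\Delta z_t,\beta'z_t)$ has its eigenvalues in $[\phi_0,\Phi\phi_0]$ at all frequencies.
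\end{assumption}

\subsection{Single-Equation Representation}

Conditioning on $\Delta x_t$ and the past gives
\begin{equation}\label{eq:cecm}
\Delta y_t=\delta'z_{t-1}+\pi'w_t+\theta'D_t+\epsilon_t=\gamma'v_t+\epsilon_t,
\end{equation}
where $w_t=(\Delta x_t',\Delta z_{t-1}',\dots,\Delta z_{t-p}')'$ and $v_t$ collects all $K=N(p+2)-1+n_D$ regressors. The error $\epsilon_t\sim\mathcal N(0,\sigma^2)$ is independent of $v_t$ and the past. Weak exogeneity is not required. We consider the hypothesis $H_\delta:\delta=0$ of no error correction and the hypothesis $H_\gamma:\gamma=0$ of no predictability.

\subsection{Measures of Signal Strength}

We define the population fit and the associated signal strength as
\[
R^2=1-\frac{T\sigma^2}{\sum_{t=1}^T\Var(\Delta y_t)},\qquad \varrho=-T\log(1-R^2).
\]
For $\alpha\le1/4$, the \emph{detection boundary} $\varrho^*$ is the infimum of all values $\bar\varrho$ for which some test has level $\alpha$ over all systems satisfying $H_\gamma$, and power at least $1-\alpha$ against all systems with $\varrho\ge\bar\varrho$.

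Under $H_\delta$ the coefficients $\pi$ and $\theta$ are free and may absorb part of the signal. We therefore also use the realized non-centrality
\[
\Lambda=\sigma^{-2}\min_{\tilde\gamma}\sum_{t=n+1}^T\big((\gamma-\tilde\gamma)'v_t\big)^2,
\]
where the minimum is over all $\tilde\gamma$ that satisfy the hypothesis being tested.

\section{A Single-Equation Test with a Data-Driven Bound}\label{sec:test}

Let $G_t=\sum_{j\le t}v_jv_j'$, and let $\RSS_t$ be the residual sum of squares of \eqref{eq:cecm} on the first $t$ observations. Let $\RSS^0$ be the residual sum of squares on the last $n$ observations with the null hypothesis imposed. Define
\begin{equation}\label{eq:S}
S_T=(n-K)\log\frac{\RSS_n}{n-K}+n\log\frac{\RSS^0}{n}-(T-K)\log\frac{\RSS_T}{T-K}-\log\frac{\det G_T}{\det G_n},
\end{equation}
and reject when $S_T>2\log(1/\alpha)+2$. The test requires three regressions and no tuning.

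The statistic compares a predictive likelihood for the second half of the sample with the maximized null likelihood. This device is not new: predictive likelihoods of this kind are used by \citet{PP1996}, and the argument for validity is that of \citet{WRB2020}. Our contribution concerns its power.

\begin{remark}
The last term in \eqref{eq:S} takes the place of a tabulated bound. In the limit, a stationary regressor contributes $\log2$ to it, whereas regressors that span the polynomials of degree below $N$ contribute $N^2\log2$. The test thus charges for persistence only when the data display it.
\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Undetectable Error Correction}

Our main result states that strong error correction can be observationally almost equivalent to none at all.

\begin{theorem}\label{thm:impossible}
Let $N\ge N_0$ and $T\ge2N$. There are a system $P_0$, a family of systems $P_b$, and a mixture $\bar P$ of the $P_b$, with the following properties.
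\begin{enumerate}
\item All are VAR(1) systems with the same initial values and the same equations for $x_t$. The system $P_0$ is $I(1)$ with cointegrating rank $N-1$, and has $\gamma=0$ and $\sigma^2=1$. Each $P_b$ is stable and has $\delta\ne0$, $\pi=0$, $\theta=0$,
\[
\sigma^2\le\exp(-cN^2/T)\qquad\text{and}\qquad R^2\ge1-\exp(-cN^2/T).
\]
\item The laws of $(z_1,\dots,z_T)$ satisfy $\mathrm{TV}(P_0,\bar P)\le2^{-N/4}$.
\item If $T$ is large enough given $N$ and $p$, the systems can be chosen such that, in addition, the non-centrality for $H_\delta$ satisfies $\bar P(\Lambda\ge cN^2)\ge1-C/N^2$.
\end{enumerate}
\end{theorem}

Hence a test that rejects with probability $\alpha$ under $P_0$ has power at most $\alpha+2^{-N/4}$ against some $P_b$. When $N/\sqrt T\to\infty$, this happens although $R^2\to1$. Knowing the equations for $x_t$ does not help, so full-system methods face the same barrier.

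\begin{remark}
The theorem applies to variable selection as well. A selector that returns the empty model under $P_0$ must also return it under some $P_b$. Since independent irrelevant variables can be appended to all systems, $N$ may be read as an upper bound on the number of relevant variables. This does not contradict \citet{SW2021}. Each of our systems admits a Granger representation, but the systems are ill-conditioned and violate the dimension-free bounds assumed there. The theorem shows that restrictions of that kind cannot be dispensed with.
\end{remark}

\subsection{The Detection Boundary}

The next result shows that the order $N^2$ in Theorem \ref{thm:impossible} cannot be increased.

\begin{theorem}\label{thm:test}
Consider the test \eqref{eq:S} of $H_\delta$ or $H_\gamma$ under Assumption \ref{ass:gauss}.
\begin{enumerate}
\item If $T\ge4K$, the test has level $\alpha$.
\item If Assumption \ref{ass:roots} holds and $T\ge C_0K$, then
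\[
\Prob\big(\text{the test does not reject and } T\log(1+\Lambda/T)\ge C_\alpha K^2\big)\le\alpha .
\]
\item If Assumption \ref{ass:regular} also holds, $K^2$ may be replaced by $K(p+1+\log\Phi)$.
\end{enumerate}
\end{theorem}

For fixed $p$ and large $T$, part 3 of Theorem \ref{thm:impossible} shows that no valid test of $H_\delta$ improves on part 2 by more than a constant. For $H_\gamma$ we obtain the boundary at all sample sizes $T\ge C_0K$.

\begin{corollary}\label{cor:boundary}
Fix $p$ and $\alpha\le1/4$. Uniformly in $N\ge N_0$ and $T\ge C_0K$,
\[
\varrho^*\asymp N^2 .
\]
In particular, every fixed $R^2>0$ is eventually detectable if and only if $N=o(\sqrt T)$. If all systems are restricted by Assumption \ref{ass:regular} with fixed $\Phi$, then $\varrho^*=O(N)$ and $N=o(T)$ suffices.
\end{corollary}

Not knowing that the data are well inside the $I(1)$ model thus costs at least a factor of order $N$ in signal strength. The same barrier affects nowcasts and the assessment of their accuracy.

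\begin{corollary}\label{cor:nowcast}
In the setting of Corollary \ref{cor:boundary}, the minimax rate in probability for estimating $\log\sigma^2$ is $T^{-1/2}+N^2/T$. Moreover, for every nowcast $\hat y_T$ based on $z_1,\dots,z_{T-1}$ and $x_T$, there is a stable system under which $|y_T-\hat y_T|\ge\frac12\sigma\exp(cN^2/T)$ with probability at least $1/2$.
\end{corollary}

Hence $\sigma^2$ can be estimated at rate $\sqrt T$ if and only if $N=O(T^{1/4})$.

\subsection{Implications for the Bounds Test}

Read in reverse, Theorem \ref{thm:impossible} says that white noise can look like error correction. We now show that this occurs in a simple design. Let $k=N-1$, $p\ge1$ and
\begin{equation}\label{eq:design}
\Delta y_t=\epsilon_t,\qquad x_{j,t}=\Big(1-\frac{ja}{T}\Big)x_{j,t-1}+\Delta y_{t-1}+s\,\eta_{j,t},\qquad j=1,\dots,k,
\end{equation}
where $a,s>0$, all shocks are independent standard normal, and $x_t$ follows its stationary distribution. Each regressor is a stationary AR(1) process. Up to noise and a lag, it is the gap between $y_t$ and an exponentially weighted average of $y_t$. The level of $y_t$ does not enter the equations for $x_t$, so for every $T>ka$ the design satisfies the assumptions of \citet{PSS2001}. It belongs to their purely $I(0)$ case, to which their \emph{lower} bound is meant to apply.

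Let $\mathcal W_T$ be the Wald statistic for $H_\delta$, which is $k+1$ times their $F$-statistic. For a critical value $q$, put
\[
\mathrm{Size}_k(q)=\sup_{a,s>0}\ \liminf_{T\to\infty}\ \Prob(\mathcal W_T>q),\qquad
\tau_d=\frac{((2d-1)!)^2}{(4d-1)!\,(2d-1)\,((d-1)!)^2}.
\]

\begin{theorem}\label{thm:bounds}
Let $k\ge2$ and $d=\lfloor k/2\rfloor+1$. For every $\lambda>q\sin(\pi/2d)>0$,
\begin{equation}\label{eq:size}
\mathrm{Size}_k(q)\ge1-\frac{n_D+\tau_d\lambda^{2d}}{\lambda/\sin(\pi/2d)-q}.
\end{equation}
Consequently, $\mathrm{Size}_k(q_k)\to1$ as $k\to\infty$ whenever $\limsup q_k/k^2<2/(\pi e)$. This includes the upper critical value of the bounds test at any fixed level, which is $O(k)$.
\end{theorem}

The bound is informative within the range of the published tables. For $k=10$ and an unrestricted intercept, \citet[Table CI(iii)]{PSS2001} report an upper 5\% bound of $3.24$, so that $q=35.64$. With $d=6$ and $\lambda=11$ we have $\lambda/\sin(\pi/12)>42.5$ and $\tau_6\lambda^{12}<1.23$. Therefore
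\[
\mathrm{Size}_{10}(35.64)\ge1-\frac{2.23}{6.86}>\frac23 .
\]
The failure is one of uniformity: the pointwise limit theory of \citet{PSS2001} is unaffected, but no sample size is large enough to restore the nominal level over their model.

\begin{remark}
The tables indicate a distortion already for $k=1$ and $n_D=1$. By expansion \eqref{eq:expansion} below, the regressor then acts as a linear trend when $s\to0$ and $a\to0$. The limit law of the $F$-statistic therefore approaches that of the statistic $\Phi_3$ of \citet{DF1981}, whose 5\% point is $6.25$. The tabulated upper bound is $5.73$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this paper we have determined the order of the signal that is needed to detect error correction without any knowledge of persistence. It is quadratic in the number of variables, which limits every method to $o(\sqrt T)$ relevant variables in the worst case. The bounds test does not allow for this and loses control of its size. A test with a data-driven bound controls size, attains the optimal order, and pays the full price only outside well-conditioned $I(1)$ systems.

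Several questions remain open. We have not determined the sharp constant in the boundary, and the validity of the test relies on Gaussian errors. Our least favourable systems have nearly collinear regressors and non-zero initial values. How close economic datasets come to them is an empirical matter that we have not examined.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{AY2011} Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS} 24.
\bibitem[Boswijk(1994)]{Boswijk1994} Boswijk, H. P. (1994). Testing for an unstable root in conditional and structural error correction models. \emph{J. Econometrics} 63.
\bibitem[B\"ottcher and Widom(2007)]{BW2007} B\"ottcher, A. and Widom, H. (2007). From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger--Sobolev inequalities. \emph{Oper. Theory Adv. Appl.} 171.
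\bibitem[Carbery and Wright(2001)]{CW2001} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.
\bibitem[Chan and Wei(1988)]{ChanWei1988} Chan, N. H. and Wei, C. Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16.
\bibitem[F. Chen et al.(2026)]{CQRZ2026} Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\bibitem[H. Chen et al.(2026)]{CLMS2026} Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026). Cointegrated regressors: where folded concave penalties go beyond LASSO. arXiv:2610.14617.
\bibitem[Dickey and Fuller(1981)]{DF1981} Dickey, D. A. and Fuller, W. A. (1981). Likelihood ratio statistics for autoregressive time series with a unit root. \emph{Econometrica} 49.
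\bibitem[Elliott(1998)]{Elliott1998} Elliott, G. (1998). On the robustness of cointegration methods when regressors almost have unit roots. \emph{Econometrica} 66.
\bibitem[Faust(1996)]{Faust1996} Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. \emph{Econometric Theory} 12.
\bibitem[G\'omez(2001)]{Gomez2001} G\'omez, V. (2001). The use of Butterworth filters for trend and cycle estimation in economic time series. \emph{J. Bus. Econom. Statist.} 19.
\bibitem[Holberg and Ditlevsen(2023)]{HD2023} Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
\bibitem[Ingster et al.(2010)]{ITV2010} Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.
\bibitem[Kripfganz and Schneider(2020)]{KS2020} Kripfganz, S. and Schneider, D. C. (2020). Response surface regressions for critical value bounds and approximate p-values in equilibrium correction models. \emph{Oxford Bull. Econ. Statist.} 82.
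\bibitem[McNown et al.(2018)]{MSG2018} McNown, R., Sam, C. Y. and Goh, S. K. (2018). Bootstrapping the autoregressive distributed lag test for cointegration. \emph{Applied Economics} 50.
\bibitem[Mei and Shi(2024)]{MeiShi2024} Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. \emph{J. Econometrics} 242.
\bibitem[Mikusheva and S{\o}lvsten(2023)]{MS2023} Mikusheva, A. and S{\o}lvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem[M\"uller and Elliott(2003)]{ME2003} M\"uller, U. K. and Elliott, G. (2003). Tests for unit roots and the initial condition. \emph{Econometrica} 71.
\bibitem[Pesaran et al.(2001)]{PSS2001} Pesaran, M. H., Shin, Y. and Smith, R. J. (2001). Bounds testing approaches to the analysis of level relationships. \emph{J. Appl. Econometrics} 16.
\bibitem[Phillips(1988)]{Phillips1988} Phillips, P. C. B. (1988). Regression theory for near-integrated time series. \emph{Econometrica} 56.
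\bibitem[Phillips and Magdalinos(2013)]{PM2013} Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29.
\bibitem[Phillips and Ploberger(1996)]{PP1996} Phillips, P. C. B. and Ploberger, W. (1996). An asymptotic theory of Bayesian inference for time series. \emph{Econometrica} 64.
\bibitem[Simchowitz et al.(2018)]{Simchowitz2018} Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}.
\bibitem[Smeekes and Wijler(2021)]{SW2021} Smeekes, S. and Wijler, E. (2021). An automated approach towards sparse single-equation cointegration modelling. \emph{J. Econometrics} 221. arXiv:1809.08889.
\bibitem[Wasserman et al.(2020)]{WRB2020} Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{PNAS} 117.
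\bibitem[Wei(1987)]{Wei1987} Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. \emph{Ann. Statist.} 15.
\bibitem[Ziemann(2022)]{Ziemann2022} Ziemann, I. (2022). A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508.
\end{thebibliography}

\appendix

\section{Main Proofs}\label{app:main}

For a power series $\varphi$, let $\cT(\varphi)$ be the lower triangular Toeplitz matrix whose first column holds the Taylor coefficients of $\varphi$. Its size is $T\times T$ unless stated otherwise. The map $\cT$ is linear and multiplicative, and $\norm{\cT(\varphi)}\le\sup_{|z|=1}|\varphi(z)|$ if $\varphi$ is analytic on the closed unit disk. Let $J=\cT(z/(1-z))$, which forms lagged partial sums. Given $d$, let $M$ be the projection on the orthogonal complement of the polynomials in $t$ of degree below $d$.

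\subsection{Preliminary Lemmas}

Let $1\le d<T$ and $0<\mu\le\pi$. By the Fej\'er--Riesz theorem there are $\kappa>0$ and a real polynomial $g(z)=\prod_{j=1}^d(1-\rho_jz)$, with $0<|\rho_j|<1$, such that
\begin{equation}\label{eq:factor}
\kappa\,g(z)g(1/z)=\big((1-z)(1-1/z)\big)^d+\mu^{2d}.
\end{equation}
This is the factorization underlying the Butterworth filter \citep{Gomez2001}. Define
\[
F=\cT\big(g(z)/(1-z)^d\big),\qquad B=\kappa FF'-I_T,\qquad \cE=\mu^{2d}\norm{MJ^d}_F^2 .
\]

\begin{lemma}\label{lem:filter}
\begin{enumerate}
\item $F=I_T+\sum_{l=1}^dc_lJ^l$ with $c_d\ne0$ and $|c_l|\le\binom dl\mu^l$. Furthermore, $B\succeq0$ and $\tr(MBM)=\cE$.
\item $\log\kappa\ge2d\mu/\pi$ and $\cE\le d(e\mu T/d)^{2d}$.
\item If $d$ is fixed and $\mu=\lambda/T$, then $T\log\kappa\to\lambda/\sin(\pi/2d)$ and $\cE\to\tau_d\lambda^{2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $F=\prod_j(I_T+(1-\rho_j)J)$. Evaluating \eqref{eq:factor} at $z=\rho_j$ gives $|1-\rho_j|^2=\mu^2|\rho_j|$, which proves the claims on $c_l$. By \eqref{eq:factor}, $\norm{F^{-1}}^2\le\sup_{|z|=1}|1-z|^{2d}/|g(z)|^2\le\kappa$, so $B\succeq0$.

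Let $\nabla$ consist of the last $T-d$ rows of $\cT((1-z)^d)$, so that $M=\nabla^+\nabla$. Then $\nabla F$ consists of the last $T-d$ rows of $\cT(g)$. Each of these rows contains all coefficients of the respective polynomial, so comparing coefficients in \eqref{eq:factor} gives $\nabla B\nabla'=\mu^{2d}I_{T-d}$. Hence $\tr(MBM)=\mu^{2d}\norm{\nabla^+}_F^2$. Since $\nabla J^d=(I_{T-d},0)$, we have $MJ^d=(\nabla^+,0)$, and part 1 follows.

By Jensen's formula,
\begin{equation}\label{eq:kappa}
\log\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\mu^{2d}}{|1-e^{i\omega}|^{2d}}\Big)d\omega\ \ge\ \frac d\pi\int_{-\mu}^{\mu}\log\frac{\mu}{|\omega|}\,d\omega=\frac{2d\mu}{\pi}.
\end{equation}
The non-zero entries of $J^d$ are $\binom{t-j-1}{d-1}\le T^{d-1}/(d-1)!$. Thus $\norm{J^d}_F^2\le d^2T^{2d}/(d!)^2\le d(eT/d)^{2d}$, which proves part 2.

The first limit in part 3 follows from \eqref{eq:kappa}, dominated convergence and $\int_0^\infty\log(1+x^{-2d})dx=\pi/\sin(\pi/2d)$. By Riemann sums, $T^{-2d}\norm{MJ^d}_F^2\to\int_0^1H(u)du$, where $H(u)$ is the squared $L^2[0,1]$ distance from $(\cdot-u)_+^{d-1}/(d-1)!$ to the polynomials of degree below $d$. The function $H$ is a polynomial of degree at most $4d-2$. It satisfies $H(u)=H(1-u)$, because the left and right truncated powers agree up to sign and a polynomial. As $u\to1$,
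\[
H(u)=\frac{(1-u)^{2d-1}}{(2d-1)((d-1)!)^2}+O\big((1-u)^{2d}\big).
\]
These three facts force $H(u)=(u(1-u))^{2d-1}/((2d-1)((d-1)!)^2)$, which is the diagonal of a classical Green kernel \citep[cf.][]{BW2007}. Its integral is $\tau_d$.
\end{proof}

The next lemma is proved in Appendix \ref{app:gram}. Let $\epsilon_{(1)}$ and $\epsilon_{(2)}$ be the two halves of the error vector $\epsilon$, and let $P_{(i)}$ project on the span of all regressors in half $i$.

\begin{lemma}\label{lem:gram}
Let Assumptions \ref{ass:gauss} and \ref{ass:roots} hold, let $T\ge C_0K$, and put $L=K$. With probability at least $1-\alpha$,
\[
n\log\frac{\norm{\epsilon_{(i)}}^2}{\norm{(I_n-P_{(i)})\epsilon_{(i)}}^2}\le C_\alpha KL\quad(i=1,2),\qquad \log\frac{\det G_T}{\det G_n}\le C_\alpha KL .
\]
Under Assumption \ref{ass:regular} one may take $L=p+1+\log\Phi$.
\end{lemma}

Since $1-e^{-x}\le x$, the first bound implies
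\begin{equation}\label{eq:proj}
\norm{P_{(i)}\epsilon_{(i)}}^2\le C_\alpha KL\norm{\epsilon_{(i)}}^2/n .
\end{equation}

\subsection{Proofs of Theorems \ref{thm:impossible}--\ref{thm:bounds} and the Corollaries}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:impossible}}]
Take $d=\lfloor N/2\rfloor$ and $\mu=d/(2eT)$. By Lemma \ref{lem:filter},
\begin{equation}\label{eq:choice}
T\log\kappa\ge d^2/(\pi e),\qquad \cE\le d4^{-d}\le1 .
\end{equation}

\emph{Step 1: the systems.} Write $u_{1,t}=y_t$ and $h_{0,t}=0$. For $r\le1$ and $s>0$, let $x_t$ consist of
\begin{align*}
u_{l,t}&=r\,u_{l,t-1}+u_{l-1,t-1}+sT^{l-1}\eta_{l,t},&&l=2,\dots,d,\\
h_{l,t}&=r\,h_{l,t-1}+h_{l-1,t-1}+sT^{l-3/2}\eta_{d+l,t},&&l=1,\dots,d,
\end{align*}
and, if $N$ is odd, one independent AR(1) process with coefficient $r$. All initial values are zero except $h_{1,0}=1$. The shocks $\eta_{l,t}$ and $\xi_t$ are independent standard normal. Under $P_0$ let $\Delta y_t=\xi_t$, and under $P_b$, $b\in\mathbb R^d$, let
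\[
\Delta y_t=-\sum_{l=1}^dc_lu_{l,t-1}+\sum_{l=1}^db_lh_{l,t-1}+\kappa^{-1/2}\xi_t .
\]
Thus $P_b$ has $\delta\neq0$, $\pi=0$, $\theta=0$ and $\sigma^2=1/\kappa$. At $r=1$ the block $(u_1,\dots,u_d)$ has determinantal polynomial $g$ under $P_b$, and the remaining variables do not depend on this block. Hence all $P_b$ are stable when $r<1$ is close to one. Under $P_0$ we then have $\det A(z)=(1-z)(1-rz)^{N-1}$, so the system is $I(1)$ with rank $N-1$.

\emph{Step 2: total variation.} Let $r=1$. Apart from terms in $\eta$, the vector $(u_{l,t-1})_{t\le T}$ equals $J^l\Delta y$, and $h_{l,t-1}=\binom{t-1}{l-1}$. Under $P_b$ we therefore have
\begin{equation}\label{eq:alt}
F\Delta y=m_b+\chi+\kappa^{-1/2}\xi,\qquad m_{b,t}=\sum_{l=1}^db_l\binom{t-1}{l-1},
\end{equation}
where $\chi$ is $s$ times a linear function of $\eta$ whose coefficients are affine in $b$. Let $\zeta\sim\mathcal N(0,I_T)$ be independent of all shocks. Define the mixture $\bar P$ by choosing $b$ such that
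\[
m_b=\kappa^{-1/2}(I_T-M)B^{1/2}\zeta,
\]
which is possible because the right-hand side is a polynomial of degree below $d$.

Under $P_0$, the vector $\sqrt\kappa F\Delta y$ is $\mathcal N(0,I_T+B)$ and independent of $\eta$, so it may be represented as $\xi+B^{1/2}\zeta$. Under $\bar P$ it equals $\xi+(I_T-M)B^{1/2}\zeta+\sqrt\kappa\chi$. Given $(\zeta,\eta)$, these are normal vectors with identity covariance, whose total variation distance is at most half the distance between their means. The data are the same function of $(\Delta y,\eta)$ under both laws. Hence
\[
\mathrm{TV}(P_0,\bar P)\le\tfrac12\E\big\|MB^{1/2}\zeta\big\|+\tfrac12\sqrt\kappa\E\norm{\chi}\le\tfrac12\sqrt{\cE}+\tfrac12\sqrt\kappa\E\norm{\chi}.
\]
Choose $s$ such that the last term is at most $2^{-d}$. For each $b$ the density of $(\Delta y,\eta)$ is continuous in $r$. By Scheff\'e's lemma and dominated convergence, moving to some $r<1$ near one adds at most $2^{-d}$. The total is at most $(2+\sqrt d/2)2^{-d}\le2^{-N/4}$.

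\emph{Step 3: the signal.} At $r=1$, the contribution of $\xi$ to $\sum_t\Var(\Delta y_t)$ under $P_b$ is
\begin{equation}\label{eq:var}
\kappa^{-1}\norm{F^{-1}}_F^2=\tr(I_T+B)^{-1}\ge\tr M(I_T+B)^{-1}M\ge\tr M(I_T-B)M=T-d-\cE .
\end{equation}
This contribution is free of $b$ and continuous in $r$, and $\eta$ only adds variance. For $r$ near one, \eqref{eq:choice} thus gives
\[
\varrho\ge T\log\kappa+T\log\big(1-(d+2)/T\big)\ge d^2/(\pi e)-2(d+2)\ge cN^2 .
\]
This proves parts 1 and 2.

\emph{Step 4: the non-centrality.} Fix $N$ and $p$, set $r=1$ and let $T\to\infty$. By Lemma \ref{lem:filter}, $c_l=O(T^{-l})$ and $\kappa=1+O(1/T)$. Hence $\E\norm{m_b}^2\le\tr B=\kappa\norm F_F^2-T=O(1)$, and so $\E b_l^2=O(T^{1-2l})$. With the scaling of the shocks in Step 1, every coefficient of $\eta$ in $\chi$ is then $O(s/T)$ in mean square. Thus $\E\norm\chi=O(s)$, and $s$ can be fixed independently of $T$.

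Let $f_t=\gamma'v_t$. By \eqref{eq:alt}, $f=(F^{-1}-I_T)\epsilon+F^{-1}(m_b+\chi)$. The entries of $F^{-1}-I_T$ are $O(1/T)$, because $F^{-1}=\prod_j\{I_T-(1-\rho_j)\cT(z/(1-\rho_jz))\}$. Therefore $\norm f=O_p(1)$, and the inner product of $f$ with any lagged shock sequence over $t>n$ is $O_p(1)$. After division by the scale of its shock, each component of $w_t$ is a distinct lagged shock sequence plus a vector of norm $O_p(1)$. Projecting out $w_t$ in addition to $D_t$ therefore changes $\Lambda$ by $o_p(1)$.

Consider the part of $f$ that is due to $\xi$. Its covariance matrix has norm at most $\kappa^{-1}(1+\sqrt\kappa)^2\le4$. By \eqref{eq:var}, its trace is at least $T(1-1/\kappa)-d-1\ge cN^2$ for large $T$. The variances are non-decreasing in $t$, so at least half of the trace falls on $t>n$, and projecting out $D_t$ removes at most $8$. By Chebyshev's inequality, the squared norm of the projected vector exceeds $cN^2$ with probability at least $1-C/N^2$. By Anderson's inequality, adding the independent remainder of $f$ cannot lower this probability. Since $\sigma^2\le1$ and $\Lambda$ is almost surely continuous in $r$, part 3 follows on taking $r$ close to one.
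\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:test}}]
\emph{Level.} The data have a density, so $\det G_n>0$ and $\RSS_n>0$ almost surely. For $t\ge n$, integrating the likelihood of \eqref{eq:cecm} on $t$ observations against $d\gamma\,d\sigma/\sigma$ gives
\[
\mathcal L_t=\tfrac12\,\Gamma\big(\tfrac{t-K}2\big)(\pi\RSS_t)^{-(t-K)/2}(\det G_t)^{-1/2}.
\]
The ratio $\mathcal L_t/\mathcal L_{t-1}$ is a probability density in $\Delta y_t$, given $v_t$ and the past. Hence $\mathcal L_T/\mathcal L_n$, divided by the true conditional likelihood of the second half, has expectation one. Under the null hypothesis that likelihood is at most $(2\pi e\RSS^0/n)^{-n/2}$. Therefore $U=(2\pi e\RSS^0/n)^{n/2}\mathcal L_T/\mathcal L_n$ satisfies $\E U\le1$.

Put $\psi(\nu)=2\log\Gamma(\nu/2)-\nu\log(\nu/2e)$. Direct calculation and Stirling's bounds give
\[
2\log U-S_T=\psi(T-K)-\psi(n-K)\ge-\log\frac{T-K}{n-K}-\frac1{3(n-K)}>-2,
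\]
because $n\ge2K$. Rejection thus implies $U>1/\alpha$, and Markov's inequality proves part 1.

\emph{Power.} Normalize $\sigma=1$. Each of the finitely many bounds below fails with probability at most $\alpha/10$ when $C_\alpha$ is large. By Lemma \ref{lem:gram} and $\RSS_T\le\norm\epsilon^2$,
\[
S_T\ge n\log\frac{\RSS^0}{\norm{\epsilon_{(2)}}^2}-C_\alpha KL-(T-K)\Big\{a\log\frac a{X}+(1-a)\log\frac{1-a}{1-X}\Big\},
\]
where $a=(n-K)/(T-K)$ and $X=\norm{\epsilon_{(1)}}^2/\norm\epsilon^2\sim\mathrm{Beta}(n/2,n/2)$. The expression in braces is at most $(a-X)^2/(X(1-X))$. Since $|a-\frac12|\le K/T$, $|X-\frac12|\le C_\alpha/\sqrt n$ and $X(1-X)\ge c_\alpha$, the last term is at most $C_\alpha K$.

Let $f$ collect $\gamma'v_t$ for $t>n$, and let $M_0$ project out the regressors that the null leaves free. Then $\Lambda=\norm{M_0f}^2$, and $M_0f$ lies in the range of $P_{(2)}$. Hence
\[
\RSS^0=\norm{M_0(f+\epsilon_{(2)})}^2\ge\norm{\epsilon_{(2)}}^2+\tfrac12\Lambda-3\norm{P_{(2)}\epsilon_{(2)}}^2 .
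\]
We have $\norm{\epsilon_{(2)}}^2\le C_\alpha n$, so the last term is at most $C_\alpha KL$ by \eqref{eq:proj}. If $T\log(1+\Lambda/T)$ exceeds a large multiple of $KL$, then so does $\Lambda$, and by concavity
\[
S_T\ge n\log(1+c_\alpha\Lambda/T)-C_\alpha KL\ge c_\alpha T\log(1+\Lambda/T)-C_\alpha KL .
\]
The test then rejects. The two values of $L$ give parts 2 and 3.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{cor:boundary} and \ref{cor:nowcast}}]
Theorem \ref{thm:impossible} gives $\varrho^*\ge cN^2$. For the upper bound, apply Theorem \ref{thm:test} to $H_\gamma$ at level $\alpha/2$. Since $\Var(\gamma'v_t)$ is non-decreasing in $t$, we have $\E\Lambda\ge\frac12T(e^{\varrho/T}-1)$. A non-negative quadratic polynomial $Y$ in Gaussian variables satisfies $\Prob(Y\le x\E Y)\le C\sqrt x$ \citep{CW2001}. With probability at least $1-\alpha/2$ we thus have $\Lambda\ge c_\alpha\E\Lambda$, and then $T\log(1+\Lambda/T)\ge c_\alpha\varrho$ by concavity. This proves both upper bounds in Corollary \ref{cor:boundary}.

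By Lemma \ref{lem:gram}, $\log(\RSS_n/n)$ estimates $\log\sigma^2$ with error $O_p(T^{-1/2}+N^2/T)$, uniformly over systems. The lower bound $T^{-1/2}$ holds already for independent data. The lower bound $N^2/T$ follows from Theorem \ref{thm:impossible}, as a more accurate estimator would separate $P_0$ from $\bar P$. Finally, under $P_0$ any nowcast error is conditionally normal with variance one, so it exceeds $\frac12$ in absolute value with probability above $0.6$. Under some $P_b$ this probability is at least $\frac12$, while $\sigma\le\exp(-cN^2/T)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bounds}}]
\emph{Step 1: the limit for fixed $a,s$.} Let $W,B_1,\dots,B_k$ be independent two-sided Brownian motions and put $X_j(u)=\int_{-\infty}^ue^{-ja(u-v)}d(W+sB_j)(v)$. For a vector $Y$ of continuous adapted processes on $[0,1]$, define
\[
Q(Y)=\sup_b\Big\{2b'\int_0^1Y\,dW-\int_0^1(b'Y)^2du\Big\},
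\]
which increases with the linear span of $Y$. The normalized sample moments of near-integrated and multiply integrated regressors, and their cross products with $\epsilon_t$, converge jointly to the corresponding Lebesgue and It\^o integrals \citep{Phillips1988,ChanWei1988}. Up to terms of order $T^{-1/2}$, $w_t$ is a centred finite moving average of the shocks with positive definite covariance matrix. It is therefore asymptotically orthogonal to the levels and to $D_t$. With $D$ equal to $1$ or $(1,u)$, it follows that
\[
\mathcal W_T\overset d\to Q(D,W,X)-Q(D).
\]

\emph{Step 2: the span of the regressors.} Let $s=0$, $Z_j=\sqrt a\,X_j(0)$ and $W_l(u)=\int_0^u(u-v)^l/l!\,dW(v)$. The vector $Z$ is independent of $W$ on $[0,1]$. It is Gaussian with the positive definite covariance matrix $(1/(i+j))_{i,j}$, whatever the value of $a$. Expanding the exponentials gives
\begin{equation}\label{eq:expansion}
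X_j(u)=\sum_{l\ge0}(-ja)^l\big\{a^{-1/2}Z_j\,u^l/l!+W_l(u)\big\}.
\end{equation}
The terms with $l=0$ lie in the span of $(1,W)$.

Use the first $2(d-1)\le k$ regressors, and consider the square matrix with rows $(j^l)_j$ and $(Z_jj^l)_j$ for $l=1,\dots,d-1$. Its determinant is a polynomial in $Z$. When half of the $Z_j$ equal zero and half equal one, the matrix is block triangular with invertible Vandermonde blocks. It is therefore almost surely invertible. Hence weights that depend only on $Z$ can isolate any one of the $2(d-1)$ terms with $1\le l<d$ in \eqref{eq:expansion}. The isolated term has order at least $a^{d-1}$, and the remainder has order $a^{d-1/2}$.

The span of $(1,W,X)$ thus contains a vector that differs by $O_p(\sqrt a)$ from
\[
Y_d=(1,u,\dots,u^{d-1},W_0,\dots,W_{d-1}),
\]
both in $L^2[0,1]$ and in its It\^o integral. For fixed $a$, these combinations are continuous in probability at $s=0$. The Gram matrix of $Y_d$ is almost surely non-singular. Letting $s\to0$ and then $a\to0$ gives
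\[
\mathrm{Size}_k(q)\ge\Prob\big(Q(Y_d)-Q(D)>q\big).
\]

\emph{Step 3: the spurious fit.} Regress $\epsilon$ on the polynomials of degree below $d$ and on $J\epsilon,\dots,J^d\epsilon$. Let $U_T$ be the explained sum of squares minus that of the regression on $D_t$ alone, so that $U_T\overset d\to Q(Y_d)-Q(D)$. Apply Lemma \ref{lem:filter} with $\mu=\lambda/T$. The residual sum of squares is at most $\norm{MF\epsilon}^2$. The matrix $\kappa F'MF$ has the same non-zero eigenvalues as $M+MBM$, so it is a projection plus a positive semi-definite matrix of trace $\cE$. Hence
\[
U_T\ge(1-1/\kappa)\norm\epsilon^2-V_T,\qquad V_T\ge0,\qquad \E V_T\le\cE+n_D .
\]
The first term converges in probability to $\lambda/\sin(\pi/2d)$. For $q<q'<\lambda/\sin(\pi/2d)$, Markov's inequality and the portmanteau theorem give
\[
\Prob\big(Q(Y_d)-Q(D)<q'\big)\le\frac{n_D+\tau_d\lambda^{2d}}{\lambda/\sin(\pi/2d)-q'} .
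\]
Letting $q'\downarrow q$ proves \eqref{eq:size}.

\emph{Step 4: many regressors.} For $\lambda=4d/e$, Stirling's formula gives $\tau_d\lambda^{2d}\sim(8\pi d)^{-1/2}$, while $\lambda/\sin(\pi/2d)\ge2k^2/(\pi e)$. This proves the second claim. The upper critical value of the bounds test is a quantile of the limit of $\mathcal W_T$ for $k+1$ independent random walks. That system satisfies Assumption \ref{ass:regular} with $p=0$ and $\Phi=1$, so by \eqref{eq:proj} the quantile is $O(k)$.
\end{proof}

\section{Bounds on the Gram Matrix}\label{app:gram}

In this appendix we prove Lemma \ref{lem:gram}. We pull the roots of the system slightly away from the unit circle, bound the Gram matrix of the damped regressors, and transfer the bound back.

\subsection{Preliminary Results}

Write $v_t=m_t+\sum_{j=0}^{t-1}\Psi_je_{t-j}$ with $m_t$ deterministic. Then $\Psi(z)=\sum_j\Psi_jz^j=R(z)A(z)^{-1}\Sigma^{1/2}$, where $R$ is a matrix polynomial of degree at most $p+1$. In particular, $\Psi$ is a matrix polynomial divided by a scalar polynomial, both of degree at most $K$.

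There are an integer $d\le2K$ and a polynomial $q(z)=\prod_{j=1}^d(1-\lambda_jz)$, $|\lambda_j|\le1$, with the following properties.
\begin{enumerate}
\item[(a)] The function $q\Psi$ has no poles in $|z|\le1$. For each $b\in\mathbb R^K$ there is a vector polynomial $P$ of degree at most $d$ with $\norm{P}^2\le\norm{q\,b'\Psi}^2\le\Phi\norm{P}^2$ on $|z|=1$.
\item[(b)] $q(z)\sum_{t\ge1}m_tz^{t-1}$ is a polynomial of degree at most $d$.
\end{enumerate}
In general, take $q(z)=(1-z)^2\det A(z)$, $d=N(p+1)+2$ and $\Phi=1$. Then $q\Psi$ is itself a polynomial, and (b) follows from the companion form augmented by $(1,t)$. Under Assumption \ref{ass:regular}, take $q(z)=(1-z)^2$, $d=p+3$, and $P$ proportional to $(1-z)b'R(z)(\beta_\perp,(1-z)\beta)$; here $m_t$ is affine in $t$. It therefore suffices to prove Lemma \ref{lem:gram} with $L$ of order $d+\log\Phi$.

Let $\frac12\le\rho<1$. Divide the unit circle into $\lfloor1/(1-\rho)\rfloor$ equal arcs, whose length $\ell$ lies between $2\pi(1-\rho)$ and $4\pi(1-\rho)$. We write $\avg_I$ for the average over an arc $I$.

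\begin{lemma}\label{lem:arc}
There is an absolute constant $C_1\ge1$ with the following property. Let $P$ be a vector polynomial of degree at most $d$ and $\varphi(z)=\norm{P(z)}^2/|q(\rho z)|^2$. For every arc $I$, $z_0\in I$ and $1\le r\le\rho^{-1/2}$,
\[
\varphi(rz_0)\le e^{C_1d}\exp(\avg_I\log\varphi).
\]
\end{lemma}

\begin{proof}
Projecting $P$ on the direction of $P(rz_0)$ reduces the claim to scalar $P$, and we treat one linear factor at a time. All $z\in I$ satisfy $|z-rz_0|\le2\ell$.

Let $\zeta$ be a zero of $P$. If $|rz_0-\zeta|\ge4\ell$, then $|z-\zeta|\ge|rz_0-\zeta|/2$ on $I$. Otherwise, use that $|z-\zeta|$ is at least $1/\pi$ times the angle between $z$ and $\zeta$. This gives $\avg_I\log|z-\zeta|\ge\log(\ell/2\pi e)\ge\log|rz_0-\zeta|-C$.

For the denominator, $|1-\rho\lambda_jrz_0|\ge1-\sqrt\rho\ge\ell/8\pi$. Hence $|1-\rho\lambda_jz|\le(1+16\pi)|1-\rho\lambda_jrz_0|$ on $I$.
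\end{proof}

\subsection{Proof of Lemma \ref{lem:gram}}

Normalize $\sigma=1$. Put $L=C_1d+\log\Phi$, $c_0=2C_1+7$ and $\rho=1-c_0K/n$, and take $C_0\ge4c_0$ so that $\rho\ge\frac12$.

\emph{Step 1: damping.} For $t\le T$, let $V$ be the $t\times K$ matrix of regressors, and let $E=\cT(q(z)/q(\rho z))$ be of size $t\times t$. Define $\tilde V=EV$ and $\tilde G_t=\tilde V'\tilde V$. The rows of $\tilde V$ have the same form as $v_t$, with means $\tilde m_t$ and transfer function $\tilde\Psi(z)=\Psi(z)q(z)/q(\rho z)$.

Since $|1-w|/|1-\rho w|\le2/(1+\rho)$ for $|w|\le1$, we have $\norm E^2\le\kappa_0:=e^{2d(1-\rho)}\le e^d$. Also $\det E=1$, so $\det(I_t+xVV')=\det(EE'+x\tilde V\tilde V')\le\kappa_0^t\det(I_t+x\tilde V\tilde V')$ for $x>0$. Hence
\begin{equation}\label{eq:transfer}
G_t\succeq e^{-d}\tilde G_t,\qquad \det(I_K+xG_t)\le e^{CKd}\det(I_K+x\tilde G_t).
\end{equation}
No non-trivial combination of the regressors vanishes identically, and the quantities in Lemma \ref{lem:gram} are invariant to a change of basis. We may therefore assume that
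\begin{equation}\label{eq:normalize}
\sum_{t\le n}\tilde m_t\tilde m_t'+n\sum_{j\ge0}\tilde\Psi_j\tilde\Psi_j'=K I_K .
\end{equation}
Then $\E\tilde G_n\preceq KI_K$.

\emph{Step 2: one direction.} We claim that, for all $b\in\mathbb R^K$,
\begin{equation}\label{eq:laplace}
\E\exp(-b'\tilde G_nb/2)\le e^{CKL}(1+\norm b^2)^{-2K}.
\end{equation}
On the first $n$ observations write $\tilde Vb\sim\mathcal N(\bar m,\Omega)$. Let $\varphi=\|b'\tilde\Psi\|^2$ on the unit circle, and put $a=(n/K)\frac1{2\pi}\int\varphi$ and $a'=\norm{\bar m}^2/K$. By \eqref{eq:normalize}, $a+a'=\norm b^2$. By (a) and Lemma \ref{lem:arc}, $\max_I\varphi\le e^L\exp(\avg_I\log\varphi)$ on each arc. In particular, $\norm\Omega\le\max\varphi\le e^La$.

Let $\Omega^*$ be the $n\times n$ covariance matrix of the stationary process with transfer function $b'\tilde\Psi$. A prediction variance based on a finite past is at least that based on the infinite past. Kolmogorov's formula, followed by Jensen's inequality on each arc, therefore gives
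\[
\log\det(I_n+\Omega^*)\ge\frac n{2\pi}\int\log(1+\varphi)\ge c_0K\sum_I\log\Big(1+e^{-L}\max_I\varphi\Big)\ge c_0K\log\Big(1+\frac{e^{-L}a}{2c_0}\Big).
\]
The difference $\Omega^*-\Omega$ is the covariance matrix of the contribution of pre-sample shocks, and has trace at most $Ka$. The numerator and the scalar denominator of $\tilde\Psi$ have degree at most $3K$. That contribution therefore obeys a fixed linear recursion for $t>3K$, so $\Omega^*-\Omega$ has rank at most $3K$. It follows that $\det(I_n+\Omega^*)\le(1+a)^{3K}\det(I_n+\Omega)$. As $c_0\ge7$, we obtain $\det(I_n+\Omega)\ge e^{-CKL}(1+a)^{4K}$.

The left-hand side of \eqref{eq:laplace} equals $\det(I_n+\Omega)^{-1/2}\exp(-\bar m'(I_n+\Omega)^{-1}\bar m/2)$. Using $e^{-x}\le(1+x/2K)^{-2K}$, the exponential factor is at most
\[
\exp\Big(-\frac{Ka'}{2e^L(1+a)}\Big)\le(4e^L)^{2K}\Big(1+\frac{a'}{1+a}\Big)^{-2K}.
\]
Multiplying the two bounds proves \eqref{eq:laplace}.

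\emph{Step 3: all directions.} Multiply \eqref{eq:laplace} by $\norm b^{2K}$ and integrate over $b$. On the right-hand side,
\[
\int(1+\norm b^2)^{-K}db=\pi^{K/2}\,\Gamma(K/2)/\Gamma(K)\le(C/K)^{K/2}.
\]
On the left-hand side, bound $\norm b$ from below by its component along the eigenvector of the smallest eigenvalue of $\tilde G_n$. The Gaussian integral is then at least $(\det\tilde G_n)^{-1/2}\lambda_{\min}(\tilde G_n)^{-K}(K/e)^K$. With $H=\tilde G_n/K$, this shows that
\[
\E\big[(\det H)^{-1/2}\lambda_{\min}(H)^{-K}\big]\le e^{CKL}.
\]
Moreover, $\E\tr H\le K$ and $\det(I_K+H)\le(1+\tr H/K)^K$. By Markov's inequality and \eqref{eq:transfer}, with probability at least $1-\alpha/10$,
\begin{equation}\label{eq:good}
\det(I_K+H)\le C_\alpha^K\qquad\text{and}\qquad G_n\succeq\eta KI_K,\quad\text{where }\eta=e^{-C_\alpha L}.
\end{equation}

\emph{Step 4: the residual sum of squares.} We use the method of mixtures \citep[e.g.][]{AY2011}, with a change of variance. For $x>0$, put $s^2=e^{-x/2}$, $w=1/(1+e^{x/2})$ and $\lambda=w\eta K$. For fixed $b$, the likelihood ratio $s^{-n}\exp\{\|\epsilon_{(1)}\|^2/2-\|\epsilon_{(1)}-Vb\|^2/2s^2\}$ has expectation one. Averaging over $b\sim\mathcal N(0,s^2\lambda^{-1}I_K)$ gives a variable $Z$ with $\E Z=1$ and
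\[
2\log Z=\frac{nx}2-\log\det(I_K+G_n/\lambda)+\norm{\epsilon_{(1)}}^2-e^{x/2}\min_b\big\{\norm{\epsilon_{(1)}-Vb}^2+\lambda\norm b^2\big\}.
\]
Suppose that \eqref{eq:good} holds and that $\RSS_n<e^{-x}\|\epsilon_{(1)}\|^2$. Then $\lambda I_K\preceq wG_n$. Inserting the least squares value of $b$ bounds the minimum by
\[
(1-w)\RSS_n+w\norm{\epsilon_{(1)}}^2\le e^{-x/2}\norm{\epsilon_{(1)}}^2 .
\]
By \eqref{eq:transfer} and \eqref{eq:good}, the log determinant is at most $C_\alpha KL+Kx/2$. Hence $2\log Z\ge nx/4-C_\alpha KL$. If $nx$ is a large multiple of $KL$, this forces $Z\ge10/\alpha$, which has probability at most $\alpha/10$. This proves the bound for $i=1$.

Property (b) has not been used so far. Conditioning on $e_1,\dots,e_n$ changes only the means $m_t$ in the second half, so the same argument proves the bound for $i=2$.

\emph{Step 5: the determinants.} Let $\nu_t=b'\tilde m_{t+1}$. By (b), $\sum_{t\ge0}\nu_tz^t=P(z)/q(\rho z)$ for a polynomial $P$ of degree at most $d$. Parseval's identity and Lemma \ref{lem:arc} with $r=\rho^{-1/2}$ give $\sum_t\rho^{-t}\nu_t^2\le e^{C_1d}\sum_t\nu_t^2$. Therefore
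\[
\sum_{t\ge n}\nu_t^2\le e^{(2C_1-c_0)K}\sum_{t\ge0}\nu_t^2\le\frac12\sum_{t\ge0}\nu_t^2 .
\]
Together with \eqref{eq:normalize}, this gives $\E\tilde G_T\preceq2KI_K$. By Markov's inequality and \eqref{eq:transfer}, with probability at least $1-\alpha/10$,
\[
\det G_T\le K^K\det(I_K+G_T/K)\le K^Ke^{C_\alpha KL}.
\]
On the event \eqref{eq:good} we also have $\det G_n\ge(\eta K)^K$, which completes the proof. \qed

\end{document}
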